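\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{algo}{Algorithm}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\X}{\mathcal{X}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\loss}{\mathrm{loss}}

\title{Private Prediction Sets with Near-Optimal Conditional Coverage}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A prediction set that covers on average can fail on a subpopulation, and differential privacy often hurts small subpopulations most. We determine the cost of privacy for coverage conditional on a large family $\G$ of arbitrarily overlapping groups. From $n$ calibration points, an $\epsilon$-differentially private procedure releases one set-valued function whose coverage error on every group $G$ is of order $\sqrt{\log|\G|/(\epsilon n_G)}$, up to logarithmic factors and discretization. Here $n_G$ is the expected number of points in $G$. For constant $\epsilon$, each group therefore does about as well as if it had been calibrated alone and without privacy. A lower bound shows that this rate is optimal for large families. The result follows from a general theorem: one can privately fit a probabilistic model that no revision from a prescribed list can noticeably improve on the population. The same theorem gives group-wise guarantees for set size, model fitting, and multicalibration. Our pure-privacy algorithm takes exponential time. We also give a polynomial-time algorithm under approximate privacy.
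\end{abstract}

\section{Introduction}

Consider a diagnostic system that reports a set of plausible conditions. A promise of 90\% coverage over all patients says little to an elderly patient with diabetes, because the errors may fall mostly on people like her. She needs the promise to hold within the groups to which she belongs. She also needs her record to stay confidential if it is used for calibration. These needs seem to conflict: there are many groups, some are small, and one record bears on all the groups that contain it.

Angelopoulos, Bates, Zrnic, and Jordan~\cite{abzj} showed that split conformal prediction~\cite{vgs} can be made differentially private while raising \emph{marginal} coverage by only about $1/(n\epsilon)$. We ask what privacy costs for \emph{conditional} coverage. Given a family $\G$ of subsets of the feature space $\X$, we want to release a set-valued function $\C$ such that
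\begin{equation}\label{eq:goal}
P\{Y\in\C(X)\mid X\in G\}\approx 1-\alpha\qquad\text{for every }G\in\G .
\end{equation}
The probability is over a new point, with $\C$ held fixed. The family can be exponentially large; for example, it may contain all conjunctions of the recorded attributes.

The direct approaches fall short. Calibrating each group separately divides the privacy budget among all groups that share a record. Alternatively, one can repeatedly find a miscovered group and repair it. Reaching error $\Delta$ on groups of probability $p_0$ may take $1/(p_0\Delta^2)$ repairs, so composition gives $\Delta\approx(\log|\G|/(n\epsilon p_0^2))^{1/3}$ under pure privacy. This is vacuous for groups with fewer than $\sqrt n$ members. The repairs also overfit the calibration data.

\subsection{Our contribution}

We avoid composition by sampling a whole sequence of repairs at once. We remove the overfitting by repeating this step on a few fresh folds. The object being repaired is a model for the conditional distribution of the conformity score, discretized into $m$ bins.

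\begin{algo}[Private conditional calibration, informal]\label{alg:informal}
Split the data into $\lceil\log_2 n\rceil$ folds. On fold $j$, sample a sequence of repairs with the exponential mechanism, rewarding likelihood and penalizing length in proportion to $j$. Apply the repairs to the current model. At the end, output $\C(x)=\{y:S(x,y)\le\hat s(x)\}$, where $\hat s(x)$ is the model's $(1-\alpha)$-quantile at $x$.
\end{algo}

\begin{theorem}[Informal preview]
Let $\epsilon\le1$. Algorithm~\ref{alg:informal} is $\epsilon$-differentially private. With high probability, apart from a discretization term, every $G\in\G$ satisfies
\[
\big|P\{Y\in\C(X)\mid X\in G\}-(1-\alpha)\big|\le\tilde O\big(\sqrt{\alpha r_G}+r_G\big),
\qquad r_G=\frac{\log|\G|\,\log m}{\epsilon\, n\,P(G)} .
\]
When $r_G\le\alpha$ and $|\G|\gtrsim\epsilon nP(G)$, this rate is minimax optimal up to powers of $\log n$.
\end{theorem}

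The bound does not depend on the dimension of the features or on how the groups overlap. The rest of the population, however large, enters only through logarithms. The theorem also shows that privacy has a different kind of cost here than in~\cite{abzj}. For marginal coverage it adds a lower-order term. For coverage over many groups it multiplies the effective sample size by $\epsilon$.

The sets are informative: on each group they compete with the benchmark rule that is best for that group (Theorem~\ref{thm:size}). The argument also applies to model fitting, which was the larger expense in the experiments of~\cite{abzj} (Corollary~\ref{cor:fit}). Section~\ref{sec:fast} attains the same dependence on $n$, $\epsilon$, $P(G)$ and $|\G|$, up to logarithms, in polynomial time under $(\epsilon,\delta)$-privacy.

\subsection{Related work}

Private conformal prediction has been developed further through noisy binary search~\cite{rm} and through methods that avoid data splitting~\cite{ca,wu}. These works concern marginal coverage. Without privacy, distribution-free coverage conditional on $X$ is unattainable by informative sets, which motivates restricting to a family of groups~\cite{vovk,bcrt}. Jung et al.~\cite{jnrr} and Gibbs et al.~\cite{gcc} give batch methods for overlapping groups. Bastani et al.~\cite{bastani} give an online method whose error scales with each group's size. We know of no earlier private method with that scaling for arbitrarily overlapping groups.

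Repairing a model until it passes a list of tests is the approach of multicalibration~\cite{hkrr}, where privacy already appears as a tool, and of outcome indistinguishability~\cite{oi}. Our passage from tests to decisions follows Gopalan et al.~\cite{lossoi}. Tosh and Hsu~\cite{th} obtain group-wise rates for non-private learning. Optimal non-private rates for multicalibration are studied in~\cite{clnr,nr}.

The idea closest to our algorithm is due to B\l{}asiok et al.~\cite{bghkn}: a loss minimizer that is penalized for its size admits no short profitable repair. We show that a sample from the exponential mechanism~\cite{mt} has the same property, and then transfer it to the population. The transfer uses code-length penalties~\cite{bc} and Audibert's device of mixing two models~\cite{audibert}. Its use of successive folds resembles iterative localization~\cite{fkt}. Short descriptions and multiplicative updates are standard in private query release~\cite{blr,hr}. With no features, our bound specializes to a square-root rate for pure-private statistical queries; that rate is due to Fitzsimons~\cite{fitz}.

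Our polynomial-time algorithm draws on individual privacy accounting~\cite{fz,kms,cl} and on the link between privacy and generalization~\cite{bnsssu}. It reweights folds to limit overfitting. See Gribelyuk et al.~\cite{grib} for recent work on the sample cost of general adaptive queries, a problem on which we make no claim. Our lower bound combines Hadamard reconstruction~\cite{dy} with packing~\cite{ht}.

\section{Preliminaries}

We observe $n\ge2$ i.i.d.\ pairs $(X_i,Y_i)$. As in~\cite{abzj}, we fix a score $S(x,y)\in[0,1]$ and edges $0=e_0<\dots<e_m=1$, with $m\ge2$. Let $J$ be the least $b\in[m]$ with $S(X,Y)\le e_b$, and call $Z=(X,J)$ a record.

We write $P$ for the law of a new point and $Pf$ for the integral of $f$, always holding the algorithm's output fixed. The symbols $\mathbb P$ and $\E$, and statements made ``with probability $1-\beta$,'' refer to the data and the algorithm's randomness. Throughout, $\beta\in(0,1/2)$, all functions are measurable, and $\tilde O$ hides powers of $\log(n/\beta)$. The sample size is public.

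\begin{definition}[Differential privacy~\cite{dmns}]
An algorithm $\mathcal M$ is $(\epsilon,\delta)$-differentially private if $\mathbb P\{\mathcal M(D)\in O\}\le e^\epsilon\,\mathbb P\{\mathcal M(D')\in O\}+\delta$ for all events $O$ and all datasets $D,D'$ that differ by replacing one record. The case $\delta=0$ is called $\epsilon$-differential privacy, or pure privacy.
\end{definition}

A \emph{model} $q$ assigns to each $x$ a probability vector $q(\cdot\mid x)$ on $[m]$. A \emph{revision} is any map $T$ from models to models. A \emph{check} is a function $\phi(x,p,b)\in[-1,1]$, where $p$ is a probability vector, such that $\sum_b p_b\,\phi(x,p,b)=0$ for all $x$ and $p$. We write $\phi_q(x,b)=\phi(x,q(\cdot\mid x),b)$. If $q$ is the true conditional law, then $P\phi_q=0$. A check yields the revisions
\begin{equation}\label{eq:bet}
T_{\phi,\eta}\,q=q\cdot(1+\eta\phi_q),\qquad \eta\in\mathcal S_L:=\{\pm2^{-k}:1\le k\le L\}.
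\end{equation}

Coverage can be expressed by checks. Fix $\alpha\in(0,1)$ and let $k(p)=\min\{k:p_1+\dots+p_k\ge1-\alpha\}$. Set $\xi(p,b)=1$ for $b<k(p)$ and $\xi(p,b)=0$ for $b>k(p)$. Choose $\xi(p,k(p))\in(0,1]$ so that $\sum_bp_b\,\xi(p,b)=1-\alpha$. For $G\subseteq\X\times[m]$, define
\begin{equation}\label{eq:covcheck}
\phi^G(x,p,b)=\one\{(x,k(p))\in G\}\,\big(\xi(p,b)-(1-\alpha)\big).
\end{equation}
An ordinary group $G\subseteq\X$ is identified with $G\times[m]$. The second coordinate lets us also condition on the reported cutoff, or on the size of the reported set.

Finally, we describe what the algorithm samples. Fix a countable list of revisions $T_a$ with weights $\pi(a)>0$ summing to at most one. Put
\begin{equation}\label{eq:params}
L=\lceil\log_2n\rceil,\quad B=\log(mn),\quad\theta=\frac1{4L},\quad
\mu=\frac{2B}{\epsilon},\quad\nu=\frac{8B}{\theta},\quad\tau=\mu+\nu,\quad c_0=\log\frac{36L}{\beta}.
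\end{equation}

\begin{definition}[Programs]
A \emph{program} is a finite, possibly empty, string of letters $a$ and properly matched brackets. It acts on models from left to right. A letter and a bracketed program act by
\[
a(q)=\Big(1-\frac1n\Big)T_aq+\frac1{nm},\qquad \langle v\rangle(q)=\theta q+(1-\theta)\,v(q).
\]
The letter $a$ costs $c_a=c_0+\log(1/\pi(a))$, and each bracket costs $c_0$. The total cost of a program $w$ is $\|w\|$.
\end{definition}

Programs preserve the condition $q\ge1/(nm)$. Under that condition, $-\log q\in[0,B]$.

\section{Main algorithm and guarantees}

The procedure has a fitting step, which is run once, and a prediction step, which does not use the data.

\begin{algo}[Differentially private fitting]\label{alg:fit}
Form disjoint folds $D_1,\dots,D_L$ of size $n_0=\lfloor n/L\rfloor$, and let $\cL_j(q)=-\sum_{i\in D_j}\log q(J_i\mid X_i)$. Start from the uniform model $q_0$. For $j=1,\dots,L$, set $\lambda_j=8j\tau$, draw a program $w_j=w$ with probability proportional to
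\begin{equation}\label{eq:gibbs}
\exp\Big(-\frac{\cL_j(w(q_{j-1}))+\lambda_j\|w\|}{\mu}\Big),
\end{equation}
and let $q_j=w_j(q_{j-1})$. Output $\hat q=q_L$.
\end{algo}

\begin{algo}[Differentially private prediction set]\label{alg:set}
Given $x$, let $\hat k(x)=k(\hat q(\cdot\mid x))$ and $\hat s(x)=e_{\hat k(x)}$. Output $\C(x)=\{y:S(x,y)\le\hat s(x)\}$.
\end{algo}

\begin{proposition}[Privacy guarantee]\label{prop:priv}
Algorithm~\ref{alg:fit} is well defined and $\epsilon$-differentially private.
\end{proposition}

Our central result says that no listed revision can noticeably raise the population log-likelihood of $\hat q$. Define
\begin{equation}\label{eq:rho}
\rho(u)=\frac{100L^2\tau}{n}\log\frac{36L}{\beta u}
=O\Big(\frac{\log^2n\,\log(mn)}{n}\Big(\frac1\epsilon+\log n\Big)\log\frac{2L}{\beta u}\Big).
\end{equation}

\begin{theorem}[No revision is profitable]\label{thm:main}
For every $\epsilon>0$, every distribution and every weighted list of revisions, with probability at least $1-\beta$,
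\[
P\log\frac{T_a\hat q}{\hat q}\le\rho(\pi(a))\qquad\text{for all }a .
\]
\end{theorem}

The revisions need not be continuous or commute. The bound pays for describing one revision, although $\hat q$ may be built from nearly $n$ of them.

\begin{proof}[Proof sketch]
If appending $v$ greatly improves a program $w$, then~\eqref{eq:gibbs} gives $wv$ far more mass than $w$. The map $w\mapsto wv$ is injective, so all such $w$ together have little mass. Hence no continuation improves $w_j$ on fold $j$ by much more than its penalty.

This does not yet say much about the population, because $w_j$ may be long. However, $w_{j+1}$ is a continuation that earns back a higher penalty on the next fold. The two folds disagree about its value by an amount proportional to $\|w_{j+1}\|$. Sampling error can explain this only if $w_{j+1}$ is much shorter than $w_j$. The costs therefore decay geometrically, and the last program is short enough for a union bound. Full proofs are in the Appendix.
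\end{proof}

To run the algorithm on checks with weights $\pi(\phi)$, we use the revisions~\eqref{eq:bet} with weights $\pi(\phi)/(2L)$.

\begin{corollary}[All checks nearly pass]\label{cor:checks}
Let $\rho_\phi=\rho(\pi(\phi)/(2L))$. With probability at least $1-\beta$, every listed check satisfies
\[
|P\phi_{\hat q}|\le3\sqrt{\rho_\phi\,P\phi_{\hat q}^2}+4\rho_\phi .
\]
\end{corollary}

We now specialize to coverage. Let $\Delta(r)=9\sqrt{\alpha r}+17r$, and let
$p^m_{\max}=\operatorname{ess\,sup}_x\max_bP\{J=b\mid X=x\}$. The latter is the conditional version of the discretization term in~\cite{abzj}.

\begin{theorem}[Conditional coverage guarantee]\label{thm:cov}
Let $\G$ be a countable family of subsets of $\X\times[m]$. Run Algorithm~\ref{alg:fit} on any weighted list of checks that includes $\phi^G$ for each $G\in\G$. Put $\hat G=\{x:(x,\hat k(x))\in G\}$ and $r_G=\rho_{\phi^G}/P(\hat G)$. With probability at least $1-\beta$, every $G$ with $P(\hat G)>0$ satisfies
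\[
1-\alpha-\Delta(r_G)\le P\{Y\in\C(X)\mid X\in\hat G\}\le1-\alpha+\Delta(r_G)+p^m_{\max}.
\]
The term $p^m_{\max}$ disappears if labels in the boundary bin are included only with probability $\xi(\hat q(\cdot\mid x),\hat k(x))$.
\end{theorem}

\begin{remark}
Coverage of at least $1-\alpha$ is obtained by adjusting the level. Take finitely many groups with equal weights, and suppose $\Delta_0=\Delta(\rho_{\phi^G}/p_0)<\alpha$. Run the procedure at level $\alpha-\Delta_0$. With probability at least $1-\beta$, every group of probability at least $p_0$ then has coverage between $1-\alpha$ and $1-\alpha+2\Delta_0+p^m_{\max}$.
\end{remark}

Coverage alone does not make sets useful. Let $\vol(x,k)\in[0,1]$ be the normalized size of $\{y:S(x,y)\le e_k\}$; any known function that is nondecreasing in $k$ will do. The loss
\begin{equation}\label{eq:winkler}
\loss(x,k,b)=\alpha\,\vol(x,k)+\big(\vol(x,b)-\vol(x,k)\big)_+
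\end{equation}
charges for the size of the set and for the enlargement needed to cover. For residual scores it is a rescaled, binned interval score~\cite{gr}. For a rule $h:\X\to[m]$, write $\C_h(x)=\{y:S(x,y)\le e_{h(x)}\}$.

\begin{theorem}[Set size]\label{thm:size}
Let $\G$ be a finite family of subsets of $\X$ and $\cH$ a finite family of rules. There is a list of at most $4|\G||\cH|$ checks, each of weight $1/(4|\G||\cH|)$, with the following property. With probability at least $1-\beta$, the conclusion of Theorem~\ref{thm:cov} holds, and for all $h\in\cH$ and all $G\in\G$ with $P(G)>0$:
\begin{enumerate}
\item[(i)] $P[\loss(X,\hat k(X),J)\mid X\in G]\le P[\loss(X,h(X),J)\mid X\in G]+14\sqrt{r_G}$;
\item[(ii)] if $h$ agrees on $G$ with the true conditional $(1-\alpha)$-quantile of $J$, then
\[
P\{Y\in\C(X)\,\triangle\,\C_h(X)\mid X\in G\}\le2\Delta(r_G)+p^m_{\max}.
\]
\end{enumerate}
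\end{theorem}

Thus the released sets approximate the oracle sets on every group where some benchmark is correct, whatever happens elsewhere. We next show that the coverage rate cannot be improved.

\begin{theorem}[Lower bound]\label{thm:lower}
Let $\alpha,p_0\in(0,1/2]$, $\epsilon\le1$, $n\epsilon p_0\ge1$, $m\ge65^2$ and $d\ge100n\epsilon p_0$. There are a finite feature space, a law for $X$, a score, and at most $d$ groups with probabilities in $[p_0,2p_0]$, such that the following holds. For every $\epsilon$-differentially private algorithm that outputs a cutoff function $\hat s:\X\to[0,1]$, there is an atomless conditional score distribution with $p^m_{\max}\le2/\sqrt m$ under which, with probability at least $1/2$,
\[
\max_G\big|P\{S(X,Y)\le\hat s(X)\mid X\in G\}-(1-\alpha)\big|
\ge c\min\Bigg\{\alpha,\sqrt{\frac{\alpha\log d\,\log m}{n\epsilon p_0\log n}}\Bigg\}.
\]
Here $c>0$ is universal. For $(\epsilon,\delta)$-private algorithms with $\delta\le\epsilon$, the same holds without the factor $\log m$.
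\end{theorem}

Suppose $\log d\log m\le\alpha n\epsilon p_0$, and take $m\ge n^2$ so that discretization is negligible. Then Theorems~\ref{thm:cov} and~\ref{thm:lower} agree in their dependence on $\alpha,\epsilon,p_0,d,m$ and $n$, up to powers of $\log n$.

Theorem~\ref{thm:main} does not require $J$ to be a binned score. Taking $J$ to be the label gives guarantees for private training.

\begin{corollary}[Model fitting]\label{cor:fit}
Let $Y\in[m]$ and $\epsilon\le1$. Let $\G$ be a finite family of at least two subsets of $\X$, and let $\cH$ be finite. Each of the following can be achieved with $\epsilon$-differential privacy and probability at least $1-\beta$, for all $G\in\G$ at once.
\begin{enumerate}
\item[(i)] For a class $\cH$ of models: a model whose log loss on $G$ exceeds that of the best member of $\cH$ for $G$ by at most $\tilde O\big(\log(|\G||\cH|)\log m/(\epsilon nP(G))\big)$.
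\item[(ii)] For a class $\cH$ of classifiers: a deterministic classifier whose error rate on $G$ exceeds that of the best member of $\cH$ for $G$ by at most the square root of such a quantity.
\item[(iii)] For $m=2$: a deterministic, finitely valued predictor $f$ with multicalibration error
\[
\sum_t\Big|P\big[(\one\{Y=1\}-t)\,\one\{X\in G,\ f(X)=t\}\big]\Big|\le\tilde O\Big(\big(\log|\G|/(n\epsilon)\big)^{1/3}\Big).
\]
\end{enumerate}
\end{corollary}

\section{A polynomial-time algorithm}\label{sec:fast}

For a finite list, the distribution~\eqref{eq:gibbs} can be sampled by rejection, but this takes exponential time. Under approximate privacy we can make repairs one at a time. Two devices keep the group-wise rate. First, each $x$ has its own budget, and points that exhaust it are postponed to a later phase with fresh data. Second, the folds form a chain in which each fold corrects the overfitting of the preceding one by reweighting.

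Let $\Phi$ be a finite family of checks. Let $\chi_{\phi,q}(x)$ be the indicator that $\phi_q(x,\cdot)$ is not identically zero. For this algorithm only, set
\[
H=\lceil nm/\beta\rceil,\quad\ell=\log(H/\delta),\quad L=\lceil5\log_2H\rceil,\quad n_0=\lfloor n/L^2\rfloor,\quad
\kappa=\frac{c_1\epsilon}{\ell^{3/2}},\quad\gamma=\frac{C_1(\ell+\log|\Phi|)}{\kappa n_0},
\]
where $c_1$ is a small universal constant and $C_1$ a large one. Let $\psi$ be the Huber function with $\psi(0)=0$ and $\psi'(t)=\max\{-1/2,\min\{t,1/2\}\}$.

\begin{algo}[Private fitting in polynomial time]\label{alg:fast}
If $n_0=0$ or $\gamma>1$, output the uniform model. Otherwise set $R=\X$ and run the following phase $L$ times. Each phase uses $L-1$ new folds of size $n_0$, with empirical measures $P_1,\dots,P_{L-1}$. Let $P_0$ be the zero measure.
\begin{enumerate}
\item Let $q$ be uniform. Initialize the functions $f_j(x,b)$ and $V(x)$ to zero.
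\item Put $A=\{x\in R:V(x)<12\log m\}$ and $\omega_j=1+\psi'(f_j)$. For each $\phi\in\Phi$, let $\chi=\one_A\chi_{\phi,q}$ and form the following \emph{moves} $(j,g)$, with envelopes $\bar g\ge|g|$:
\begin{align*}
g&=\one_A\log(1+\eta\phi_q),&\bar g&=2|\eta|\chi,&&\eta\in\mathcal S_L,\ 0\le j\le L-2;\\
g&=-\chi/(8L),&\bar g&=\chi/(8L),&&1\le j\le L-2.
\end{align*}
A move has utility
\[
s(j,g)=P_{j+1}(\omega_{j+1}g)-P_j(\omega_jg)-(P_j+P_{j+1})\bar g^2-\gamma .
\]
The option \emph{stop} has utility $0$. Draw one option with probability proportional to $e^{\kappa n_0s}$.
\item If a move $(j,g)$ is drawn, add $g$ to $f_j$ (to $\log q$ if $j=0$), subtract $g/2$ from $f_{j+1}$, and add $\bar g^2$ to $V$. Return to step~2 unless $H^5$ moves have been made in this phase.
\item On stopping or reaching that limit, set $\hat q=q$ on $A=\{x\in R:V(x)<12\log m\}$ and replace $R$ by $R\setminus A$.
\end{enumerate}
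After the last phase, let $\hat q$ be uniform on $R$.
\end{algo}

The functions need only be stored at the data points. The output is the list of chosen options, which can be replayed to evaluate $\hat q$ at any $x$. Counting arithmetic operations and evaluations of checks, the running time is polynomial in $n,m,|\Phi|$ and $1/\beta$.

\begin{theorem}[Polynomial-time guarantee]\label{thm:fast}
Let $\epsilon\le1$, $\delta\in(0,1/2)$, and $\rho'=C\ell^{10}\log(2|\Phi|)/(n\epsilon)$ for a large universal constant $C$. Algorithm~\ref{alg:fast} is $(\epsilon,\delta)$-differentially private. With probability at least $1-\beta$,
\[
|P\phi_{\hat q}|\le3\sqrt{\rho'\,P\chi_{\phi,\hat q}}+4\rho'\qquad\text{for all }\phi\in\Phi .
\]
Consequently, Theorems~\ref{thm:cov} and~\ref{thm:size} hold for this algorithm and finite families, with $r_G=\rho'/P(\hat G)$ and $\Delta(r)=3\sqrt r+4r$.
\end{theorem}

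For fixed $\alpha$, this matches the approximate-privacy bound in Theorem~\ref{thm:lower} up to powers of $\ell$.

\section{Discussion}

Privacy does not force overlapping groups to compete for a shared budget. One released function can serve all of them, and each group's error is governed by its own sample size times $\epsilon$. This holds for coverage, for set size, and for the accuracy of the underlying model.

Several limitations remain. The constants and logarithmic factors are large, and we have not tested the methods on data. We assume i.i.d.\ sampling and a countable family fixed in advance. We do not know whether the pure-privacy rate is attainable in polynomial time. Finally, the lower bound needs at least of order $n\epsilon p_0$ groups, and we leave open the exact transition to the $1/(n\epsilon)$ cost for a single group.

\begin{thebibliography}{99}\small
\bibitem{abzj} A. N. Angelopoulos, S. Bates, T. Zrnic, and M. I. Jordan. Private prediction sets. arXiv:2102.06202, 2021.
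\bibitem{vgs} V. Vovk, A. Gammerman, and G. Shafer. \emph{Algorithmic Learning in a Random World}. Springer, 2005.
\bibitem{rm} O. M. Romanus and R. Molinari. Differentially private conformal prediction via quantile binary search. arXiv:2507.12497, 2025.
\bibitem{ca} Y. H. Cho and J. Awan. Beyond data splitting: Full-data conformal prediction by differential privacy. arXiv:2603.07522, 2026.
\bibitem{wu} J. Wu, C. Zhang, Z. Cai, J. Kong, B. Jiang, L. Kong, and L. Kong. Differentially private conformal prediction. arXiv:2604.14621, 2026.
\bibitem{vovk} V. Vovk. Conditional validity of inductive conformal predictors. \emph{ACML}, 2012.
\bibitem{bcrt} R. F. Barber, E. J. Cand\`es, A. Ramdas, and R. J. Tibshirani. The limits of distribution-free conditional predictive inference. \emph{Information and Inference}, 2021.
\bibitem{jnrr} C. Jung, G. Noarov, R. Ramalingam, and A. Roth. Batch multivalid conformal prediction. \emph{ICLR}, 2023.
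\bibitem{gcc} I. Gibbs, J. J. Cherian, and E. J. Cand\`es. Conformal prediction with conditional guarantees. \emph{JRSS B}, 2025.
\bibitem{bastani} O. Bastani, V. Gupta, C. Jung, G. Noarov, R. Ramalingam, and A. Roth. Practical adversarial multivalid conformal prediction. \emph{NeurIPS}, 2022.
\bibitem{hkrr} \'U. H\'ebert-Johnson, M. P. Kim, O. Reingold, and G. N. Rothblum. Multicalibration: Calibration for the (computationally-identifiable) masses. \emph{ICML}, 2018.
\bibitem{oi} C. Dwork, M. P. Kim, O. Reingold, G. N. Rothblum, and G. Yona. Outcome indistinguishability. \emph{STOC}, 2021.
\bibitem{lossoi} P. Gopalan, L. Hu, M. P. Kim, O. Reingold, and U. Wieder. Loss minimization through the lens of outcome indistinguishability. \emph{ITCS}, 2023.
\bibitem{th} C. Tosh and D. Hsu. Simple and near-optimal algorithms for hidden stratification and multi-group learning. \emph{ICML}, 2022.
\bibitem{clnr} N. Collina, J. Lu, G. Noarov, and A. Roth. The sample complexity of multicalibration. Preprint, 2026.
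\bibitem{nr} G. Noarov and A. Roth. Optimal deterministic multicalibration and omniprediction. Preprint, 2026.
\bibitem{bghkn} J. B\l{}asiok, P. Gopalan, L. Hu, A. T. Kalai, and P. Nakkiran. Loss minimization yields multicalibration for large neural networks. \emph{ITCS}, 2024.
\bibitem{mt} F. McSherry and K. Talwar. Mechanism design via differential privacy. \emph{FOCS}, 2007.
\bibitem{bc} A. R. Barron and T. M. Cover. Minimum complexity density estimation. \emph{IEEE Trans.\ Inform.\ Theory}, 1991.
\bibitem{audibert} J.-Y. Audibert. Progressive mixture rules are deviation suboptimal. \emph{NIPS}, 2007.
\bibitem{fkt} V. Feldman, T. Koren, and K. Talwar. Private stochastic convex optimization: Optimal rates in linear time. \emph{STOC}, 2020.
\bibitem{blr} A. Blum, K. Ligett, and A. Roth. A learning theory approach to non-interactive database privacy. \emph{STOC}, 2008.
\bibitem{hr} M. Hardt and G. N. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. \emph{FOCS}, 2010.
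\bibitem{fitz} J. Fitzsimons. Pure-DP statistical query release at the conjectured square-root rate. Preprint, 2026.
\bibitem{fz} V. Feldman and T. Zrnic. Individual privacy accounting via a R\'enyi filter. \emph{NeurIPS}, 2021.
\bibitem{kms} H. Kaplan, Y. Mansour, and U. Stemmer. The sparse vector technique, revisited. \emph{COLT}, 2021.
\bibitem{cl} E. Cohen and X. Lyu. The target-charging technique for privacy analysis across interactive computations. \emph{NeurIPS}, 2023.
\bibitem{bnsssu} R. Bassily, K. Nissim, A. Smith, T. Steinke, U. Stemmer, and J. Ullman. Algorithmic stability for adaptive data analysis. \emph{STOC}, 2016.
\bibitem{grib} E. Gribelyuk, H. Lin, X. Lyu, M. Majid, D. P. Woodruff, H. Yu, and S. Zhou. Adaptive data analysis and adversarial robustness on insertion-deletion streams. arXiv:2611.08699, 2026.
\bibitem{dy} C. Dwork and S. Yekhanin. New efficient attacks on statistical disclosure control mechanisms. \emph{CRYPTO}, 2008.
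\bibitem{ht} M. Hardt and K. Talwar. On the geometry of differential privacy. \emph{STOC}, 2010.
\bibitem{dmns} C. Dwork, F. McSherry, K. Nissim, and A. Smith. Calibrating noise to sensitivity in private data analysis. \emph{TCC}, 2006.
\bibitem{gr} T. Gneiting and A. E. Raftery. Strictly proper scoring rules, prediction, and estimation. \emph{JASA}, 2007.
\end{thebibliography}

\appendix

\section{Auxiliary results}

Let $\zeta=3e^{-c_0}=\beta/(12L)$. The sum of $e^{-\text{cost}}$ over all letters and the two brackets is at most $\zeta$. Summing over strings gives
\begin{equation}\label{eq:kraft}
\sum_{w\ne\emptyset}e^{-\|w\|}\le\frac{\zeta}{1-\zeta}\le2\zeta,\qquad\sum_we^{-\|w\|}\le2 .
\end{equation}
Our first lemma replaces the usual utility bound for the exponential mechanism.

\begin{lemma}\label{lem:local}
Condition on the data and on $q_{j-1}$. With probability at least $1-4\zeta$,
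\begin{align}
\cL_j(q_j)-\cL_j(v(q_j))&\le(\lambda_j+\mu)\|v\|\quad\text{for every program }v,\label{eq:nogain}\\
\cL_j(q_{j-1})-\cL_j(q_j)&\ge(\lambda_j-\mu)\|w_j\|.\label{eq:gain}
\end{align}
\end{lemma}

\begin{proof}
Let $Q$ be the distribution~\eqref{eq:gibbs}. Inequality~\eqref{eq:nogain} is trivial for empty $v$. If the outcome $w_j=w$ violates it for a nonempty $v$, then $Q(w)\le e^{-\|v\|}Q(wv)$. For fixed $v$ the strings $wv$ are distinct, so these outcomes have total mass at most $e^{-\|v\|}$. By~\eqref{eq:kraft}, the sum over $v$ is at most $2\zeta$.

If $w$ violates~\eqref{eq:gain}, then $w$ is nonempty and $Q(w)\le e^{-\|w\|}Q(\emptyset)$. These outcomes also have total mass at most $2\zeta$.
\end{proof}

The next lemma explains the brackets. Mixing two models gains enough from the concavity of the logarithm to pay for the variance.

\begin{lemma}\label{lem:transfer}
Let $U,U_1,\dots,U_{n_0}$ be i.i.d.\ in $[-B,B]$. Put $F(u)=\log(\theta+(1-\theta)e^u)$ and $M=\frac12\E[F(U)+(1-\theta)U]$. Then $M\ge(1-\theta)\E U$. For every $c>0$, each of the inequalities
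\[
n_0M\le\sum_iF(U_i)+\nu c,\qquad n_0M\ge(1-\theta)\sum_iU_i-\nu c
\]
fails with probability at most $e^{-c}$.
\end{lemma}

\begin{proof}
Let $K(u)=F(u)-(1-\theta)u$. Then $K(0)=K'(0)=0$ and
\[
K''(u)=\frac{\theta(1-\theta)e^u}{(\theta+(1-\theta)e^u)^2}\ge\theta(1-\theta)e^{-|u|}.
\]
Integrate twice, and use $e^{-t}\ge(2-t)/(2+t)$ for $t\ge0$. Since $B\ge1$ and $\theta\le1/4$, for $|u|\le B$ we get
\[
K(u)\ge\theta(1-\theta)\big(|u|-1+e^{-|u|}\big)\ge\frac{\theta(1-\theta)u^2}{2+|u|}\ge\frac{\theta u^2}{4B}=\frac{2u^2}{\nu}.
\]
Note that $M=\E F(U)-\frac12\E K(U)=(1-\theta)\E U+\frac12\E K(U)$, which gives the first claim. Also $|F(u)|\le|u|\le\nu$. Using $e^t\le1+t+t^2$ for $|t|\le1$,
\[
\log\E e^{-F(U)/\nu}\le-\frac{\E F(U)}\nu+\frac{\E U^2}{\nu^2}\le-\frac M\nu,\qquad
\log\E e^{(1-\theta)U/\nu}\le\frac{(1-\theta)\E U}\nu+\frac{\E U^2}{\nu^2}\le\frac M\nu .
\]
Independence and Markov's inequality finish the proof.
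\end{proof}

Two elementary facts turn likelihood bounds into statements about checks and decisions.

\begin{lemma}\label{lem:step}
Let $\rho>0$ and $0\le\sigma\le2^L\sqrt\rho$. If $\eta D\le\eta^2\sigma^2+\rho$ for all $\eta\in\mathcal S_L$, then $|D|\le3\sigma\sqrt\rho+4\rho$.
\end{lemma}

\begin{proof}
For positive $\eta\in\mathcal S_L$ we have $|D|\le\eta\sigma^2+\rho/\eta$. If $\sigma^2\le4\rho$, take $\eta=1/2$. Otherwise $\eta^*=\sqrt\rho/\sigma$ lies in $[2^{-L},1/2)$, and we take $\eta\in[\eta^*,2\eta^*)$.
\end{proof}

\begin{lemma}\label{lem:decide}
Let $\loss(x,k,b)\in[0,1]$, and let $k^*(x,p)$ minimize $\sum_bp_b\,\loss(x,k,b)$ over $k$. For each $G\subseteq\X$ and each rule $h$ there is a check $\phi$, vanishing off $G$, with the following property. If $P(G)>0$ and $|P\phi_q|\le3\sqrt{\rho P(G)}+4\rho$, then the mean loss on $G$ of the rule $x\mapsto k^*(x,q(\cdot\mid x))$ exceeds that of $h$ by at most $14\sqrt{\rho/P(G)}$.
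\end{lemma}

\begin{proof}
Let $D(x,p,b)=\loss(x,k^*(x,p),b)-\loss(x,h(x),b)$ and $\bar D(x,p)=\sum_bp_bD(x,p,b)\le0$. Take $\phi=\frac12\one_G(D-\bar D)$. With $r=\rho/P(G)$, the excess loss is at most $2P\phi_q/P(G)\le6\sqrt r+8r$. It is also at most $1$, and $\min\{1,6\sqrt r+8r\}\le14\sqrt r$.
\end{proof}

The last lemma charges a sequence of exponential mechanisms only for the options that are chosen.

\begin{lemma}\label{lem:seq}
Two procedures make a bounded number of choices from finite sets. After a common history, the first uses a distribution $Q$ and the second uses the distribution proportional to $Qe^u$, where $Q$ and $u$ may depend on the history. Let $0<\sigma\le1/2$. Suppose $|u|\le\sigma$ always, and the sum of $u^2$ over the chosen options is at most $\sigma^2$ on every transcript. Let $\Lambda$ be the likelihood ratio of the second procedure to the first. Then, under the first procedure and for every $\epsilon'>0$,
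\[
\E[-\log\Lambda]\le\E\sum u^2,\qquad\E(\Lambda-e^{\epsilon'})_+\le2e^{-\epsilon'(1/(2\sigma)-1)} .
\]
\end{lemma}

\begin{proof}
One step multiplies the likelihood ratio by $e^u/\E_Qe^u$. Its expected contribution to $-\log\Lambda$ is $\log\E_Qe^u-\E_Qu\le\E_Q[e^u-1-u]\le\E_Qu^2$. This gives the first claim.

Let $t=1/(2\sigma)\ge1$. Since $e^{z-z^2}\le1+z$ for $|z|\le1/2$, Jensen's inequality gives
\[
\frac{\E_Qe^{tu-t^2u^2}}{(\E_Qe^u)^t}\le(1+t\E_Qu)\,e^{-t\E_Qu}\le1 .
\]
Iterating, $\E[\Lambda^te^{-t^2\sum u^2}]\le1$, so $\E\Lambda^t\le e^{1/4}\le2$. Finally, $(\Lambda-e^{\epsilon'})_+\le\Lambda^te^{-\epsilon'(t-1)}$.
\end{proof}

\section{Proofs}

\subsection{Proof of Proposition~\ref{prop:priv}}

Since $\lambda_j\ge\mu$ and $\cL_j\ge0$, the weights~\eqref{eq:gibbs} are summable by~\eqref{eq:kraft}. Fix a sequence of programs and replace one record of fold $j$. Each value of $\cL_j$ changes by at most $B$. Each weight at stage $j$, and hence their sum, changes by a factor between $e^{-\epsilon/2}$ and $e^{\epsilon/2}$. The conditional probabilities at the other stages do not change. The probability of the sequence therefore changes by a factor of at most $e^\epsilon$.

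\subsection{Proof of Theorem~\ref{thm:main}}

Condition on $q_{j-1}$, which is independent of fold $j$. For each pair of programs $(w,v)$ with $v\ne\emptyset$, apply Lemma~\ref{lem:transfer} on fold $j$ with
\[
U=\log\frac{v(w(q_{j-1}))(J\mid X)}{w(q_{j-1})(J\mid X)},\qquad c=\|w\|+\|v\| .
\]
By~\eqref{eq:kraft}, both inequalities hold for all pairs except with probability $8\zeta$. Adding Lemma~\ref{lem:local} and summing over $j$, the total failure probability is at most $12L\zeta=\beta$. We work on the complementary event.

For nonempty $v$, let $M_j(v)$ be the quantity $M$ of Lemma~\ref{lem:transfer} for $U=\log(v(q_j)/q_j)$, computed under $P$. For this $U$,
\[
\sum_{i\in D_j}F(U_i)=\cL_j(q_j)-\cL_j(\langle v\rangle(q_j)).
\]
Apply~\eqref{eq:nogain} to $\langle v\rangle$, and the first inequality of Lemma~\ref{lem:transfer} to the pair $(w_j,v)$. This gives
\begin{equation}\label{eq:up}
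n_0M_j(v)\le(\lambda_j+\mu)(\|v\|+2c_0)+\nu(\|w_j\|+\|v\|).
\end{equation}
The bound holds for all nonempty $v$ at once, so we may take $v=w_{j+1}$ when $j<L$ and $w_{j+1}\ne\emptyset$. On fold $j+1$, apply~\eqref{eq:gain}, and the second inequality of Lemma~\ref{lem:transfer} to the pair $(\emptyset,w_{j+1})$. This gives
\begin{equation}\label{eq:down}
n_0M_j(w_{j+1})\ge\big((1-\theta)(\lambda_{j+1}-\mu)-\nu\big)\|w_{j+1}\| .
\end{equation}
By the choice of parameters,
\[
(1-\theta)(\lambda_{j+1}-\mu)-\nu-(\lambda_j+\mu+\nu)\ge8\tau-\theta\lambda_{j+1}-2\tau\ge4\tau ,
\]
and $\lambda_j+\mu\le8L\tau$ for $j<L$. Comparing~\eqref{eq:up} with~\eqref{eq:down} yields
\[
\|w_{j+1}\|\le\tfrac14\|w_j\|+4Lc_0 ,
\]
which also holds when $w_{j+1}$ is empty. By~\eqref{eq:gain}, $\|w_1\|\le n_0B/(7\tau)\le n$. Therefore
\[
\|w_L\|\le4^{1-L}n+\tfrac{16}3Lc_0\le6Lc_0 .
\]

Now use~\eqref{eq:up} with $j=L$ and the one-letter program $v=a$. Since $c_a\ge c_0$,
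\[
n_0M_L(a)\le9L\tau\cdot3c_a+\tau\cdot7Lc_a=34L\tau c_a .
\]
We have $M_L(a)\ge(1-\theta)P\log(a(\hat q)/\hat q)$, $a(\hat q)\ge(1-1/n)T_a\hat q$, and $n_0\ge n/(2L)$. Hence
\[
P\log\frac{T_a\hat q}{\hat q}\le\frac43\cdot\frac{68L^2\tau c_a}n+\frac2n\le\rho(\pi(a)).
\]

\subsection{Proofs of Corollary~\ref{cor:checks} and Theorem~\ref{thm:cov}}

Apply Theorem~\ref{thm:main} to~\eqref{eq:bet}, and use $\log(1+z)\ge z-z^2$ for $|z|\le1/2$. We get $\eta P\phi_{\hat q}\le\eta^2P\phi_{\hat q}^2+\rho_\phi$ for all $\eta\in\mathcal S_L$. Lemma~\ref{lem:step} applies because $P\phi_{\hat q}^2\le1$, $\rho_\phi\ge1/n$ and $2^L\ge n$. This proves the corollary.

For the theorem, write $\xi=\xi(\hat q(\cdot\mid X),J)$ and $D=P[\xi\mid X\in\hat G]-(1-\alpha)$. Then $P\phi^G_{\hat q}=P(\hat G)D$. Since $(\xi-1+\alpha)^2\le\alpha+(1-\xi)$, we also have $P(\phi^G_{\hat q})^2\le P(\hat G)(2\alpha+|D|)$. The corollary gives
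\[
|D|\le3\sqrt{r_G(2\alpha+|D|)}+4r_G\le3\sqrt{2\alpha r_G}+\tfrac12|D|+\tfrac{17}2r_G ,
\]
so $|D|\le\Delta(r_G)$. The randomized sets have coverage exactly $1-\alpha+D$ on $\hat G$. For the deterministic sets, use
\[
\xi\le\one\{Y\in\C(X)\}\le\xi+\one\{J=\hat k(X)\}.
\]

\subsection{Proofs of Theorem~\ref{thm:size} and Corollary~\ref{cor:fit}}

The loss~\eqref{eq:winkler} lies in $[0,1]$. When $k$ increases by one, its mean under $p$ changes by
\[
\big(\vol(x,k+1)-\vol(x,k)\big)\Big(\sum_{b\le k}p_b-(1-\alpha)\Big),
\]
so $k(p)$ is a minimizer. For each pair $(G,h)$, list the check from Lemma~\ref{lem:decide} and the coverage checks for $G$ and for
\[
G^+=\{(x,k):x\in G,\ k>h(x)\},\qquad G^-=\{(x,k):x\in G,\ k<h(x)\}.
\]
Part~(i) follows from Corollary~\ref{cor:checks} and Lemma~\ref{lem:decide}, because that lemma's check has $P\phi_{\hat q}^2\le P(G)$.

For~(ii), let $F_x(k)=P\{J\le k\mid X=x\}$. On $G$ we have $1-\alpha\le F_x(h(x))\le1-\alpha+p^m_{\max}$. The symmetric difference has conditional probability $|F_x(\hat k(x))-F_x(h(x))|$. This is at most $F_x(\hat k(x))-(1-\alpha)$ on $\hat G^+$, at most $1-\alpha+p^m_{\max}-F_x(\hat k(x))$ on $\hat G^-$, and zero on the rest of $G$. By Theorem~\ref{thm:cov}, its integral over $\hat G^\pm$ is at most $P(\hat G^\pm)(\Delta(r_{G^\pm})+p^m_{\max})$. Since $P(\hat G^\pm)\Delta(r_{G^\pm})\le P(G)\Delta(r_G)$, part~(ii) follows.

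For Corollary~\ref{cor:fit}, take $J=Y$ and uniform weights. For~(i), apply Theorem~\ref{thm:main} to the revisions that replace $q$ by $h$ on $G$ and leave it unchanged elsewhere. For~(ii), apply Corollary~\ref{cor:checks} and Lemma~\ref{lem:decide} with the zero--one loss. For~(iii), let $[p_1]$ denote $p_1$ rounded to $\{0,1/N,\dots,1\}$, and use the checks $\one\{x\in G,[p_1]=t\}(\one\{b=1\}-p_1)$. Take $f(x)=[\hat q(1\mid x)]$. By Corollary~\ref{cor:checks} and Cauchy--Schwarz, the error is at most $3\sqrt{(N+1)\rho_\phi}+4(N+1)\rho_\phi+1/N$. Choose $N=\lceil(n\epsilon/\log|\G|)^{1/3}\rceil$; the claim is trivial if $n\epsilon<\log|\G|$.

\subsection{Proof of Theorem~\ref{thm:lower}}

\paragraph{Construction.}
Let $N_0=96\alpha n\epsilon p_0/\log m$ in the pure case and $N_0=48\alpha n\epsilon p_0$ in the approximate case. In both cases $\max\{1,N_0\}\le\bar N:=24n\epsilon p_0$. Put $t=\lfloor\log d/\log(4\bar N)\rfloor\ge1$. Let $h\ge1$ be the least power of two with $N:=th\ge N_0$. Then $h\le\max\{1,2N_0/t\}\le2\bar N$, and so $(2h)^t\le d$.

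The feature space has $N$ cells of probability $p_0/N$ each, an anchor point of probability $p_0$, and one point carrying the remaining mass. Arrange the cells in $t$ blocks of size $h$. Let $\Sigma\subseteq\{\pm1\}^N$ consist of the vectors that equal, on each block, a row of a fixed $h\times h$ Hadamard matrix or its negative. For $\sigma\in\Sigma$, the group $G_\sigma$ contains the anchor and the cells with $\sigma_x=1$. There are at most $d$ groups, and their probabilities lie in $[p_0,2p_0]$.

Let $S(x,y)=y$ and $k=\lfloor\sqrt m\rfloor-1\ge64$. Choose disjoint windows $W_0<W_1<\dots<W_k$, each made of $k+1$ consecutive bins. Let $Q_i$ be an atomless law giving equal mass to the bins of $W_i$. Draw indices $i_x$ independently and uniformly from $[k]$. At cell $x$ the score has law $(1-2\alpha)Q_0+2\alpha Q_{i_x}$, and at the other two points it has law $Q_0$. Then $p^m_{\max}\le1/(k+1)\le2/\sqrt m$.

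\paragraph{Most windows are missed.}
Fix a cell $x$. Let $K$ count the records at $x$ drawn from the second mixture component; its mean is $\bar K=2\alpha np_0/N$. Replacing the scores of these records by $0$ gives a dataset independent of $i_x$. On that dataset, the algorithm has $\hat s(x)\in W_{i_x}$ with probability at most $1/k$.

In the pure case, Markov's inequality and privacy applied to each replaced record give
\[
\mathbb P\{\hat s(x)\in W_{i_x}\}\le\mathbb P\{K>8\bar K\}+\frac{e^{8\epsilon\bar K}}k\le\frac14 ,
\]
because $8\epsilon\bar K\le\frac16\log m\le\log(k/8)$. In the approximate case, each replacement moves the output law by at most $e^\epsilon-1+\delta\le3\epsilon$ in total variation. The probability is then at most $3\epsilon\bar K+1/k\le1/4$.

By Markov's inequality, with probability at least $1/2$ at least half of the cells have $\hat s(x)\notin W_{i_x}$. Fix indices $(i_x)$ for which this remains true.

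\paragraph{Some group detects the misses.}
Let $v_x$ be the coverage at cell $x$ minus $1-\alpha$. At a missed cell the coverage is either $1$ or at most $1-2\alpha$. On the event above, therefore, $\|v\|_1\ge\alpha N/2$.

By Parseval's identity, each block $v'$ of $v$ has inner product at least $\|v'\|_2\ge\|v'\|_1/\sqrt h$ with some signed Hadamard row. So some $\sigma\in\Sigma$ has $\sum_x\sigma_xv_x\ge\alpha N/(2\sqrt h)$. Write $D(G)$ for the signed coverage error on $G$. The anchor cancels in the difference
\[
P(G_\sigma)D(G_\sigma)-P(G_{-\sigma})D(G_{-\sigma})=\frac{p_0}N\sum_x\sigma_xv_x\ge\frac{\alpha p_0}{2\sqrt h}.
\]
One of these two groups has $|D(G)|\ge\alpha/(8\sqrt h)$. The theorem follows from $h\le\max\{1,2N_0/t\}$ and $t\ge\log d/(2\log(48n))$.

\subsection{Proof of Theorem~\ref{thm:fast}}

If $n_0=0$ or $\gamma>1$, then $\rho'\ge1$ and the claim is trivial. We therefore assume $1/n\le\gamma\le1$.

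We analyze an \emph{ideal} algorithm that also has the measure $P_L=P$, a function $f_L$, and both kinds of moves with $j=L-1$. Conditioning one of its draws on avoiding these extra moves gives the draw of the actual algorithm. The two can thus be coupled to agree unless an extra move is chosen.

Fix a phase and condition on the earlier phases, so that $R$ is fixed. The state is a function of the transcript of chosen options. Let $N_j$ count the moves with index $j$. For $1\le j\le L$, let $V_j$ be the sum of $\bar g^2$ over moves with index $j-1$ or $j$. Since $\bar g\le\one_A$, we have $V_j\le V\le12\log m+1$. Also $V\le\sum_jV_j$.

\paragraph{Privacy.}
Replace a record $z=(x,b)$ in fold $j$ by $z'=(x',b')$. Only moves with index $j-1$ or $j$ are affected. For these, $\kappa n_0s$ changes by some $u$ with $|u|\le3\kappa(\bar g(x)+\bar g(x'))$. On every transcript,
\begin{equation}\label{eq:usum}
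\sum u^2\le18\kappa^2\big(V_j(x)+V_j(x')\big).
\end{equation}
So Lemma~\ref{lem:seq} applies with $\sigma=22\kappa\sqrt\ell=22c_1\epsilon/\ell$. Both the actual and the ideal phase are $(\epsilon/3,\delta')$-private, with $\delta'=3e^{-\ell/(132c_1)}\le\delta$ for small $c_1$. Each record is used in only one phase, which proves the privacy claim.

Call the phase \emph{good} if every draw has utility within $\gamma/2$ of the best available. There are at most $4L^2|\Phi|$ options, so the phase is good except with probability $\delta''=4H^5L^2|\Phi|e^{-\kappa n_0\gamma/2}$.

The quantities $|f_j|$, $V$, $N_j$ and $L2^L$ are bounded by a fixed power of $H$. Below, $\mathsf e$ denotes any term bounded by $\delta'+\delta''$ times a fixed power of $H$. For small $c_1$ and large $C_1$, each such term is at most $H^{-5}$.

\paragraph{Overfitting on one fold.}
Let $j<L$, let $Z$ be the first record of fold $j$, and let $Z'$ be an independent copy. Let $\Lambda$ be the likelihood ratio of the transcript when $Z$ is replaced by $Z'$. For any bounded function $f$ determined by the transcript,
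\[
\E P_jf=\E f(Z),\qquad\E Pf=\E[\Lambda f(Z)].
\]
The first identity holds by symmetry within the fold. The second holds because the transcript after replacement has the same law and is independent of $Z$.

Put $y=\Lambda-1$. Privacy in both directions and $e^{1/3}\le3/2$ give $\E(|y|-\frac12)_+\le2\delta'$. In particular,
\begin{equation}\label{eq:mult}
\E PV_j\le\tfrac32\E P_jV_j+\mathsf e .
\end{equation}
Let $\bar y$ be $y$ clipped to $[-\frac12,\frac12]$. For all real $t$, we have $\bar yt-\psi(t)\le\bar y^2/2\le\frac32(y-\log(1+y))$. Define $\Gamma_j=Pf_j-P_j(f_j+\psi(f_j))$. Using $\E y=0$, then Lemma~\ref{lem:seq} with~\eqref{eq:usum}, and then~\eqref{eq:mult},
\begin{align}
\E\Gamma_j=\E\big[yf_j(Z)-\psi(f_j(Z))\big]&\le\tfrac32\E[-\log\Lambda]+\mathsf e\nonumber\\
&\le27\kappa^2\,\E[P_jV_j+PV_j]+\mathsf e\le\tfrac18\E P_jV_j+\mathsf e,\label{eq:overfit}
\end{align}
when $c_1$ is small. Both~\eqref{eq:mult} and the final bound in~\eqref{eq:overfit} hold trivially for $j=L$, since $P_L=P$ and $\psi\ge0$.

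\paragraph{A potential.}
Let $\Psi=-\sum_{j=1}^L2^jP_j(f_j+\psi(f_j))$, which starts at zero. Since $\psi'$ is $1$-Lipschitz, a move $(j,g)$ increases $\Psi$ by at least
\[
2^j\Big[P_{j+1}(\omega_{j+1}g)-P_j(\omega_jg)-\tfrac12P_jg^2-\tfrac14P_{j+1}g^2\Big]
\ge2^j\Big[s(j,g)+\gamma+\tfrac12(P_j+P_{j+1})\bar g^2\Big].
\]
In a good phase every chosen move has $s\ge-\gamma/2$. At the end of such a phase,
\[
\Psi\ge\frac\gamma2\sum_{j=0}^{L-1}2^jN_j+\frac14\sum_{j=1}^L2^jP_jV_j .
\]
On the other hand, every move preserves the identity $\log(mq)+\sum_j2^jf_j=0$. Since $q$ stays uniform off $R$,
\[
\Psi=P\log(mq)+\sum_j2^j\Gamma_j\le P(R)\log m+\sum_j2^j\Gamma_j .
\]
Taking expectations and using~\eqref{eq:overfit}, we obtain
\begin{equation}\label{eq:budget}
\frac\gamma2\,\E\sum_j2^jN_j+\frac18\,\E\sum_j2^jP_jV_j\le P(R)\log m+\mathsf e .
\end{equation}

This has two consequences. First, $\E\sum_j2^jN_j\le2nm\le2\beta H$. Making an extra move or reaching the limit forces this sum to be at least $H^5/2$, so it has probability at most $4\beta H^{-4}$.

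Second,~\eqref{eq:mult} and~\eqref{eq:budget} give $\E PV\le6P(R)\log m+\mathsf e$. By Markov's inequality, the next region has expected probability at most $P(R)/2+H^{-5}$. The region left after $L$ phases thus has expected probability at most $3H^{-5}$.

Since $H\ge8$ and $H\ge nm/\beta$, we have $LH^{-5}+4L\beta H^{-4}+3nH^{-5}\le\beta$. So with probability at least $1-\beta$, every phase is good and ends with \emph{stop}, no extra move occurs, and the final region has probability at most $1/n$. On this event the two algorithms agree and $\omega_L=1$.

\paragraph{Accuracy.}
When a good phase stops, every move of the ideal algorithm has utility at most $\gamma/2$. Fix $\phi$, and let $\chi=\one_A\chi_{\phi,q}$ at that time. Let $j\in[L]$ attain $M=\max_iP_i\chi$. Sum the utilities of $g=-\chi/(8L)$ over the indices $j,\dots,L-1$ and multiply by $8L$. The linear terms telescope and $\omega_j\ge1/2$, so
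\[
\tfrac12M-P\chi\le\tfrac14M+12L^2\gamma,\qquad\text{that is,}\qquad M\le4P\chi+48L^2\gamma .
\]
Next, sum the utilities of $g=\one_A\log(1+\eta\phi_q)$ over the indices $0,\dots,L-1$. This gives $Pg\le8L\eta^2M+\frac32L\gamma$. Since $Pg\ge\eta P(\one_A\phi_q)-\eta^2P\chi$,
\[
\eta P(\one_A\phi_q)\le33L\eta^2P\chi+98L^3\gamma .
\]
The final sets $A$ of the phases are disjoint, and a check at $x$ depends on the model only through its value at $x$. Adding over the phases and the leftover region,
\[
\eta P\phi_{\hat q}\le33L\eta^2P\chi_{\phi,\hat q}+99L^4\gamma\qquad\text{for all }\eta\in\mathcal S_L .
\]
Lemma~\ref{lem:step} now gives the stated bound, because $33\cdot99\,L^5\gamma\le\rho'$ for large $C$.

Finally, $\chi_{\phi^G,\hat q}\le\one_{\hat G}$, so the quantity $D$ in the proof of Theorem~\ref{thm:cov} satisfies $|D|\le3\sqrt{r_G}+4r_G$. The check of Lemma~\ref{lem:decide} has $\chi_{\phi,\hat q}\le\one_G$. The remaining steps in the proofs of Theorems~\ref{thm:cov} and~\ref{thm:size} are unchanged.

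\end{document}
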